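# Unlearning Is Almost Free: Optimal Reinforcement-Based Selection of Auxiliary Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast reinforcement learning can select auxiliary objectives for random local search. On the black-box $\mathrm{Jump}_\ell$ function, the best known average runtime is $\Theta(n^2/\ell^2+n\log n)$, obtained by Bendahi, Fradin and Lerasle with their algorithm LRSAO. We show that changing only its reward gives $\Theta(n\log n)$ for every gap parameter $\ell$. Changing its tie-breaking rule as well gives $n\mathcal H_n+\Theta(n/\ell)$, where $\mathcal H_n$ is the $n$-th harmonic number. No way of selecting the objectives, even with full knowledge of the landscape, does better than $n\mathcal H_n$.

We then consider landscapes with $m$ objectives and $k$ regions, in which objectives may have to be relearned. There the optimal overhead over $n\mathcal H_n$ is $\Theta(mn\log(k+1))$, and a parameter-free rule attains it. Finally, we prove that no choice of parameters removes the term $n^2/\ell^2$ from LRSAO, and we confirm its authors' conjecture that it is inefficient when the penalty is small.

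**Keywords:** Evolutionary Algorithms, Reinforcement Learning, EA+RL, Runtime Analysis

## 1 Introduction

An auxiliary objective can lead a local search across a region where the target objective is flat [7, 9]. It is usually helpful only in part of the search space, so the search must learn when to adopt it and when to drop it. The EA+RL method [4] leaves this decision to a Q-learning agent. A basic test is the $\mathrm{Jump}_\ell$ function, whose two plateaus look the same to the agent but call for different auxiliary objectives.

Bendahi, Fradin and Lerasle [3] proved that their algorithm LRSAO passes this test in $\Theta(n^2/\ell^2+n\log n)$ iterations on average. An agent that always knew the right objective would need $n\mathcal H_n=n\ln n+O(n)$ iterations. For constant $\ell$, learning thus slows the search down by a factor of order $n/\log n$.

In this work, we show that this loss can be avoided. It comes from a cycle at the edge of the right plateau: one objective is rewarded for stepping onto the plateau, and the target is rewarded for climbing back. We propose Cliff-aware LRSAO (C-LRSAO), which penalizes the second step and breaks ties in favour of the last successful objective. It keeps the mutation, acceptance rule, states, evaluations and Q-learning update of LRSAO. Its average runtime is $n\mathcal H_n+\Theta(n/\ell)$, which is optimal including the leading constant.

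We also address the two questions raised at the end of [3]. One concerns landscapes with more regions and more objectives, and the other concerns small penalties.

## 2 Related Works

EA+RL is due to Buzdalova and Buzdalov [4]. Antipov and Buzdalova [1] analyzed it with restarts on $\mathrm{Jump}_\ell$ and obtained $O(n^2\log(n)/\ell)$. LRSAO [3] introduced a local reward and a plateau penalty, and to our knowledge its bound has not been improved since. Petrova and Buzdalova [14] handle objectives of changing usefulness by rejecting every move that lowers the target. On $\mathrm{Jump}_\ell$, this would forbid entering the right plateau.

Optimal leading constants are known for the related problem of selecting mutation operators on LeadingOnes, both by random gradient hyper-heuristics [10] and by reinforcement learning [13]. The idea of keeping a choice while it succeeds comes from the random gradient rule. Long phases with a single operator are also used in [2]. The danger of cycles with positive reward is classical in reward shaping [12].

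Our work starts from [3] and reuses its observations on the signs of the entries of the $Q$-table. Our second algorithm combines temporally extended actions [15] with a reward-inaction update [11]. The new contributions are **(1)** an optimal runtime on $\mathrm{Jump}_\ell$, **(2)** matching bounds for any number of objectives and regions, and **(3)** lower bounds for LRSAO outside the parameter range studied in [3].

## 3 Problem Statement

We work on $\{0,1\}^n$ with $n\ge 8$ and search for $x^*=1^n$. The *position* of $x$ is $\|x\|_1$. As in [3], runs start at $x_0=0^n$ unless stated otherwise.

In iteration $t$, a *selection rule* picks an objective $f_t$ from a set $\mathscr A$, using the past of the run and its own randomness. One uniformly chosen bit of $x_t$ is then flipped to give $x_{\rm new}$. The rule observes
$$u=f_t(x_t),\qquad v=f_t(x_{\rm new}).$$
We set $x_{t+1}=x_{\rm new}$ if $v\ge u$, and $x_{t+1}=x_t$ otherwise. The rule also observes the target value of the current string. The runtime $T$ is the first time $t$ with $x_t=x^*$.

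### 3.1 The Objectives

Let $1\le\ell\le(n-3)/2$ and $\sigma=n-\ell-1$. Each of the three objectives of [3] equals $\|x\|_1$ on the positions listed below, and $0$ elsewhere:

- LeftBridge ($\mathtt L$): $[0..\ell+1]$;
- the target $\mathrm{Jump}_\ell$ ($\mathtt J$): $[\ell+1..\sigma]\cup\{n\}$;
- RightBridge ($\mathtt R$): $[\sigma..n]$.

We call $[0..\ell]$ the *left plateau*, $[\ell+1..\sigma]$ the *slope*, and $[n-\ell..n-1]$ the *right plateau*.

More generally, consider $f(x)=g(\|x\|_1)$, where $g$ attains its minimum, the *floor*, at $0$. The *support* of $f$ is $S_f=\{p: g(p)>g(0)\}$, and the maximal intervals of $S_f$ are its *bridges*. We call $f$ a *bridge function* if $g$ is strictly increasing on each bridge and every bridge other than $\{n\}$ has at least two positions. Values on different bridges need not be related.

An *$(m,k)$-landscape* is a family of $m$ bridge functions with two properties.

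- One of them, the target, has its unique maximum at $x^*$.
- There are $1=b_0<b_1<\dots<b_k=n$ such that each *region* $[b_{i-1}..b_i]$ lies in the support of some objective.

The same objective may be needed in many separate regions, and the others may have arbitrarily many bridges. The family $\{\mathtt L,\mathtt J,\mathtt R\}$ is a $(3,3)$-landscape.

### 3.2 The C-LRSAO Algorithm

LRSAO uses the state $s_t=\mathrm{Jump}_\ell(x_t)$ and draws $f_t$ uniformly among the maximizers of $Q_t[s_t,\cdot]$. Its reward is $0$ if $v<u$, a penalty $-r<0$ if $v=u$, and $v-u$ if $v>u$. We penalize climbing a cliff in the same way as walking on a plateau:
$$r_{t+1}=\begin{cases}0,& v<u,\\ 1,& v=u+1,\\ -r,&\text{otherwise.}\end{cases}\tag{R'}$$

> **Algorithm 1: C-LRSAO**, with parameters $\alpha,\gamma\in(0,1)$ and $r>0$.
>
> Start with $Q_0=0$ and no *favourite*. While $x_t\ne x^*$:
>
> 1. If there is a favourite and it maximizes $Q_t[s_t,\cdot]$, take it as $f_t$. Otherwise draw $f_t$ uniformly among the maximizers.
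> 2. Mutate, accept or reject, and compute $r_{t+1}$ by (R′).
> 3. Leaving all other entries unchanged, set
> $$Q_{t+1}[s_t,f_t]=(1-\alpha)Q_t[s_t,f_t]+\alpha\big(r_{t+1}+\gamma\max_a Q_t[s_{t+1},a]\big).$$
> 4. If $v=u+1$, make $f_t$ the favourite. If $|v-u|\ne1$, erase the favourite.

The *plain* version never has a favourite. It differs from LRSAO only in the reward.

### 3.3 The FSAO Algorithm

For general landscapes we use Fallback-based Selection of Auxiliary Objectives (FSAO). In place of a $Q$-table, it remembers the last rewarded objective.

A *turn* of an objective $a$ consists of consecutive iterations with $f_t=a$. It ends as soon as $v=u$ in some iteration, or two offspring of the current parent have been rejected with different values. The turn is *rewarded* if some value seen during it is smaller than the value of its starting point.

> **Algorithm 2: FSAO.**
>
> Start with an arbitrary objective as the *fallback*. Repeat the following *round*, stopping as soon as $x^*$ is reached:
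>
> 1. Draw a *challenger* uniformly from $\mathscr A$ and give it a turn.
> 2. If this turn is rewarded, the challenger becomes the fallback. Otherwise, give the fallback a turn.

FSAO has no parameters and only compares values of the same objective. It is therefore unaffected by strictly increasing transformations of the individual objectives.

## 4 Notation and the Main Assumption

### 4.1 Notation

| Symbol | Meaning |
|---|---|
| $p_t$ | the position $\lVert x_t\rVert_1$ |
| $\sigma$ | $n-\ell-1$, the top of the slope |
| $W$ | $n/(\ell+1)$, which is at least $2$ |
| $V_t[s]$ | $\max_a Q_t[s,a]$ |
| $\beta$ | $1-\alpha(1-\gamma)$, which lies in $(1-\alpha,1)$ |
| $B$ | $1/(1-\gamma)$ |
| $\mathcal H_j$ | $\sum_{i=1}^j 1/i$, with $\mathcal H_0=0$ |

An iteration is *upward* if it flips a zero. At position $p$ this has probability $(n-p)/n$, given the past and $f_t$.

At a position $p<n$, a bridge function $a$ has one of three types.

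- It is *guiding* if $p,p+1\in S_a$. It then accepts exactly the upward moves.
- It is *peaked* if $p\in S_a$ and $p+1\notin S_a$. It then rejects every move.
- It is *blind* if $p\notin S_a$. It then accepts every move.

An iteration inherits the type of $f_t$ at $p_t$. On $\mathrm{Jump}_\ell$, the types are as follows.

| Position | Guiding | Peaked | Blind |
|---|---|---|---|
| $[1..\ell]$ | $\mathtt L$ | | $\mathtt J,\mathtt R$ |
| $\ell+1$ | $\mathtt J$ | $\mathtt L$ | $\mathtt R$ |
| $[\ell+2..\sigma-1]$ | $\mathtt J$ | | $\mathtt L,\mathtt R$ |
| $\sigma$ | $\mathtt R$ | $\mathtt J$ | $\mathtt L$ |
| $[n-\ell..n-1]$ | $\mathtt R$ | | $\mathtt L,\mathtt J$ |

At these positions, (R′) gives $-r$ to blind iterations, $1$ to upward guiding iterations, and $0$ to all others. At position $0$, it gives $1$ to $\mathtt L$ and $-r$ to $\mathtt J$ and $\mathtt R$.

### 4.2 The Main Assumption

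For C-LRSAO we assume
$$\frac1{1-\gamma}\max\Big\{\frac1\alpha,\frac{2\gamma}{1-\alpha}\Big\}<r<\frac1{\alpha\gamma}.\tag{H'}$$
This involves neither $n$ nor $\ell$. For example, $\alpha=1/2$, $\gamma=1/10$ and $r=10$ work for every instance. The assumption of [3] has the same upper bound, but its lower bound is $\beta\sigma/(\alpha(1-\gamma))$. For fixed $\alpha$ and large $n$, it implies (H′).

## 5 Runtime Analysis

### 5.1 Main Results

**Theorem 1 (Total Average Runtime).** *Let $1\le \ell\le(n-3)/2$ and assume (H′). On $\mathrm{Jump}_\ell$, C-LRSAO satisfies*
$$n\mathcal H_n+\frac{n}{9(\ell+1)}\ \le\ \mathbb E(T)\ \le\ n\mathcal H_n+\frac{28\,n}{\ell+1}.$$
*Its plain version satisfies*
$$\mathbb E(T)\le n\mathcal H_n+2n\ln\frac n{\ell+1}+\frac{18\,n}{\ell+1}=O(n\log n).$$
*Every selection rule satisfies $\mathbb E(T)\ge n\mathcal H_n$.*

**Theorem 2 (Many Objectives and Regions).** *Let $m\ge2$ and $k\ge1$.*

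1. *On every $(m,k)$-landscape and from every starting point, FSAO satisfies $\mathbb E(T)\le n\mathcal H_n+40\,mn\mathcal H_k$.*
2. *If $k\le(n-2)/3$, every selection rule satisfies $\mathbb E(T)\ge n\mathcal H_n+\frac16(m-1)n\mathcal H_k$ on some $(m,k)$-landscape.*

In particular, FSAO optimizes $\mathrm{Jump}_\ell$ in at most $n\ln n+O(n)$ iterations on average from any start. The last result shows that LRSAO had to be modified to obtain Theorem 1.

**Theorem 3 (Limits of Tuning).** *Consider the original LRSAO with $2\le\ell\le\lfloor\frac{n-1}2\rfloor-2$.*

1. *For all $\alpha,\gamma\in(0,1)$ and $r>0$, we have $\mathbb E(T)\ge n\mathcal H_n+n^2/(126\,\ell^2)$.*
2. *Fix $\alpha,\varepsilon\in(0,1)$ and let $\gamma=1/(n+1)$, as in the experiments of [3]. If $\ell\to\infty$, $\ell\le n^{1-\varepsilon}$ and $0<r=o(n)$, then $\mathbb E(T)=n^{\omega(1)}$.*

It was conjectured in [3] that LRSAO becomes inefficient as $r\to0$. In the setting of part 2, this already happens for every sublinear penalty, whereas the penalties allowed in [3] are of order $n$.

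Our strategy is to price each wrong choice exactly and then count the wrong choices. Subsection 5.2 computes the prices. Subsections 5.3 to 5.5 prove Theorem 1, and Subsections 5.6 and 5.7 prove Theorems 2 and 3.

### 5.2 Key Lemma: The Cost of an Iteration

Define the *cost* of iteration $t$ by
$$c_t=\begin{cases}0,&\text{if it is guiding},\\ 1,&\text{if it is peaked},\\ p_t/(n-p_t+1),&\text{if it is blind}.\end{cases}$$
The next lemma is an additive drift computation [6], in the style of the performance difference lemma [8].

**Lemma 4 (Cost Lemma).** *For any selection rule on bridge functions and any starting position $p_0$,*
$$\mathbb E(T)=n\mathcal H_{n-p_0}+\mathbb E\Big(\sum_{t<T}c_t\Big).$$

*Proof.* Let $h(p)=n\mathcal H_{n-p}$. From position $p$, an accepted upward move lowers $h$ by $n/(n-p)$, and an accepted downward move raises it by $n/(n-p+1)$. These moves are proposed with probabilities $(n-p)/n$ and $p/n$. Given the past and $f_t$, the expected decrease of $h$ is therefore $1-c_t$ for each of the three types.

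Summing over $t<T_N:=\min\{T,N\}$ gives
$$\mathbb E(T_N)=h(p_0)-\mathbb E\big(h(p_{T_N})\big)+\mathbb E\Big(\sum_{t<T_N}c_t\Big).$$
Let $N\to\infty$. Since $h$ is bounded, $\mathbb E(T)$ and the expected total cost are both finite or both infinite. If they are finite, then $\mathbb E(h(p_{T_N}))\to h(n)=0$. ∎

Costs are non-negative, so the last statement of Theorem 1 follows.

### 5.3 Some Properties of the $Q$-Table

This subsection and the next apply to both versions of C-LRSAO. The selected entry is always a maximum of its row. Hence, when the state does not change, its value $z$ is updated by
$$z\mapsto\beta z+\alpha r_{t+1}.\tag{A}$$

**Lemma 5 (Effect of Penalties).** *All entries are at most $B$. An entry is negative after a penalty. A non-positive entry is below $-\alpha r$ after two consecutive penalties.*

*Proof.* Rewards are at most $1$ and $(1-\alpha)B+\alpha(1+\gamma B)=B$, so the first claim follows by induction.

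A penalty therefore maps $z$ to at most $(1-\alpha)z-\alpha(r-\gamma B)$. This is at most $B-\alpha r$, which is negative by (H′).

From $z\le0$, two penalties give at most $-\alpha(2-\alpha)(r-\gamma B)$. This is below $-\alpha r$ because (H′) gives $(1-\alpha)r>2\gamma B>(2-\alpha)\gamma B$. ∎

Let $\tau$ be the first time at position $n-\ell$.

**Lemma 6 (Invariants).** *The following hold before time $T$.*

1. *At each slope position, the entry of the guiding objective is non-negative, and it stays positive after its first reward $1$. The entry of a peaked objective is $0$. Each blind objective is used at most once, and its entry is non-positive.*
2. *Each of $\mathtt J$ and $\mathtt R$ is used at most once on the left plateau, and $Q_\tau[0,\mathtt J]\le0$ and $Q_\tau[0,\mathtt R]\le0$.*
3. *We have $Q_t[0,\mathtt R]\ge-\alpha r$, and $p_t\ge\sigma$ for $t\ge\tau$.*

*Proof.* On the slope, $\mathtt J$ receives non-negative rewards and never leads off the slope. By induction, its entries there are non-negative, and a positive one stays positive. Thus $V_t[s]\ge0$ for every slope state $s$. By Lemma 5, a blind objective has a negative entry after one use, so it is never selected at that position again. Peaked entries stay $0$ by (A). This proves (1), except for the entry $[\sigma,\mathtt R]$.

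Before time $\tau$, state $0$ means the left plateau. There $\mathtt L$ receives non-negative rewards and leads to state $0$ or $\ell+1$, so $Q_t[0,\mathtt L]\ge0$ for $t\le\tau$. Lemma 5 now gives (2). The single possible update of $[0,\mathtt R]$ before $\tau$ has $V_t[s_{t+1}]\ge0$, so it leaves a value of at least $-\alpha r$.

We prove (3) and the claim on $[\sigma,\mathtt R]$ together, by induction on $t$.

- An update of $[\sigma,\mathtt R]$ after a rejection multiplies it by $\beta$. After an acceptance, it maps $z$ to at least $(1-\alpha)z+\alpha(1-\alpha\gamma r)$, since $V_t[0]\ge-\alpha r$. This is positive by (H′).
- From time $\tau$ on, $\mathtt R$ is used in state $0$ only on the right plateau. Unless the run ends, (A) maps its entry $z$ to at least $\beta z\ge-\alpha r$.
- Only $\mathtt L$ accepts the move from $\sigma$ to $\sigma-1$. If iteration $\tau-1$ used $\mathtt L$, then $\mathtt L$ is never used at $\sigma$ again. Otherwise it used $\mathtt R$, whose entry has been positive since, which also excludes $\mathtt L$. ∎

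### 5.4 The Plateaus: At Most Seven Mistakes

**Lemma 7 (Cost of the Plateaus).** *The total cost of the iterations on the two plateaus is at most $16W$.*

*Proof.* On the left plateau, iterations with $\mathtt L$ cost nothing. By Lemma 6 there are at most two others, each of cost at most $1$. Their total cost is at most $2\le W$.

On the right plateau, every use of $\mathtt J$ or $\mathtt L$ is penalized. By Lemmas 5 and 6, the entry $[0,\mathtt J]$ is below $-\alpha r$ after two such uses, and $[0,\mathtt L]$ after three. Since $Q_t[0,\mathtt R]\ge-\alpha r$, at most five iterations on this plateau are blind.

We claim that they all precede the first upward move made there by $\mathtt R$. When $\mathtt R$ is first selected on this plateau, its entry is non-positive and maximal. The entries $[0,\mathtt L]$ and $[0,\mathtt J]$ are then non-positive, and they remain so because they only receive penalties.

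An upward move by $\mathtt R$ either ends the run or changes its entry $z$ to $\beta z+\alpha$. This exceeds $z$ if $z\le0$ and is positive otherwise, so $\mathtt R$ becomes the unique maximizer. Its later updates do not decrease a non-positive entry and keep a positive entry positive. Thus $\mathtt R$ is selected until the end, which proves the claim.

Consequently, each blind iteration on the right plateau takes place at a position $p\le\min\{n-1,\,n-\ell+4\}$. Its cost is at most $n/\max\{2,\ell-3\}\le3W$. The total over both plateaus is at most $W+5\cdot3W$. ∎

### 5.5 The Slope: Keeping the Favourite

**Lemma 8 (Cost of the Peaks).** *The expected number of peaked iterations is at most $6W$, and at most $2W$ for the plain version.*

*Proof.* Fix $p\in\{\ell+1,\sigma\}$. An iteration at $p$ is upward with probability at least $1/W$. The guiding objective is therefore used at $p$ at most $W$ times on average, up to and including its first reward $1$. After that reward, the peaked objective is never a maximizer.

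By Lemma 6, whenever the peaked objective is a maximizer, so is the guiding one. A uniform draw thus selects the former with no greater probability than the latter. So uniform draws cause at most $W$ peaked iterations at $p$ on average.

It remains to count selections as the favourite. A favourite is only created by an upward move. Position $p$ is entered from below at most twice, because its only blind objective is used there at most once. After each entry, the first upward peaked iteration erases the favourite, since it has $v=0$ and $u\ge2$. This adds at most $2W$ iterations on average. Summing over the two values of $p$ proves the lemma. ∎

**Lemma 9 (Cost of Blind Moves).** *The expected cost of the blind iterations on the slope is at most $6W$. For the plain version, it is at most $2n\ln W$.*

*Proof.* By Lemma 6, at most two iterations are blind at each slope position. In both versions, their total cost is at most
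$$\sum_{p=\ell+1}^{\sigma}\frac{2n}{n-p+1}\le2n\ln W.$$

Now consider the version with a favourite. Each of these iterations costs at most $W$, so it suffices to bound their expected number by $6$. For $p\in[\ell+1..\sigma-1]$, let $E_p$ be the event that the first move from $p$ to $p+1$ occurs and is blind.

At such a position, $\mathtt J$ is always a maximizer. The favourite, if any, made the last accepted move and has a positive value at $p$, so it is not blind. Hence each iteration at $p$ is at most twice as likely to be blind as to use $\mathtt J$. The mutation is independent of this choice. Summing over the iterations up to the first move to $p+1$, that move is at most twice as likely to be blind as to be made by $\mathtt J$. Thus $E_p$ has probability at most $2/3$, given the history at the first visit to $p$.

Next let $p\in[\ell+2..\sigma-1]$, and suppose that $p$ is first reached with $\mathtt J$. Then row $p$ is zero and $\mathtt J$ is the favourite. A downward proposal has $v=u-1$ and changes neither fact. So $\mathtt J$ is used until it moves up, after which it is the unique maximizer of this row forever.

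A blind iteration at $p$ therefore requires $E_{p-1}$. In particular $E_p\subseteq E_{p-1}$, and so $\mathbb P(E_{\ell+j})\le(2/3)^j$ for $j\ge1$. Each end of the slope has at most one blind iteration. The expected total number is at most $2+2\sum_{j\ge1}(2/3)^j=6$. ∎

*Proof of Theorem 1.* By Lemmas 7, 8 and 9, the expected total cost is at most $28W$. For the plain version it is at most $18W+2n\ln W$. Lemma 4 gives both upper bounds.

For the lower bound, consider the first visit to $\sigma$, at which row $\sigma$ is zero. Either $\mathtt J$ is the favourite or there is none. In the first case, $\mathtt J$ is used until an upward proposal occurs, at expected cost $W$. In the second case, $\mathtt L$ is drawn with probability $1/3$ and costs $\sigma/(\ell+2)\ge W/3$. In both cases the expected cost is at least $W/9$. ∎

**Remark 10.** The favourite is needed for the leading constant. With uniform tie-breaking and any reward, the first iteration at each position of $[\ell+2..\sigma-1]$ is blind with probability $2/3$. Lemma 4 then gives $\mathbb E(T)\ge n\mathcal H_n+\frac23n\ln W-O(n)$.

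**Remark 11.** Let $T_c$ be the time by which every bit has been chosen for mutation at least once. Then $T\ge T_c$ and $\mathbb E(T_c)=n\mathcal H_n$, so C-LRSAO has $\mathbb E|T-T_c|\le28W$. It is classical that $\mathbb P(T_c\le n\ln n+\lambda n)\to\exp(-e^{-\lambda})$ for fixed $\lambda$ [5]. The same limit law therefore holds for $T$ whenever $\ell\to\infty$.

### 5.6 Many Regions: Unlearning and Relearning

**Lemma 12 (Shape of a Turn).** *Consider a turn of a bridge function $a$ starting at a position $q<n$. Almost surely:*

1. *If $q\in S_a$, the search climbs to the right end $e$ of the bridge containing $q$, without moving down. If $e<n$, the turn ends at $e$ and is rewarded.*
2. *If $q\notin S_a$, the first iteration moves to some $q'=q\pm1$. The turn ends there if $q'\notin S_a$. Otherwise it continues to the right end of the bridge containing $q'$ and ends there. It is not rewarded.*

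*Once a turn is at the right end $e<n$ of a bridge, its expected remaining length is at most $n/e+n/(n-e)$.*

*Proof.* At a guiding position there are no ties, and all rejected offspring have the same value. So the turn continues.

At a right end $e<n$, we have $e-1\in S_a$. The two neighbouring positions thus have different values, both below the value at $e$, and the smaller one is the floor. The turn ends once both directions have been proposed. The expected time for this is at most the sum of the two mean waiting times, $n/e$ and $n/(n-e)$.

In case (1), the floor has been seen and lies below the starting value. In case (2), the starting value is the floor itself. ∎

Let $q_j$ be the position at the start of round $j$, and put $q_{j+1}=n$ if round $j$ is the last. Let $I_i=[b_{i-1}..b_i-1]$ for $i\in[1..k]$.

**Lemma 13 (Few Rounds Lemma).** *On average, at most $m$ rounds start in each $I_i$, and at most $2m$ rounds start at position $0$.*

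*Proof.* Let $e_j$ be the end position of the last rewarded challenger turn before round $j$, or $0$ if there is none. We show by induction that $q_j\ge e_j$ and that $e_j$ is non-decreasing.

If the challenger of round $j$ is rewarded, Lemma 12 gives $e_{j+1}=q_{j+1}\ge q_j\ge e_j$.

Otherwise $e_{j+1}=e_j=:e$, and we may assume $e>0$. The fallback has a bridge that contains $e-1$ and ends at $e$. A turn loses at most one position, so the fallback starts at a position of at least $e-1$. From $e-1$ or $e$, it ends at $e$. From a higher position, it loses at most one. In all cases $q_{j+1}\ge e$.

Now suppose $q_j\in I_i$. With probability at least $1/m$, the support of the challenger contains $[b_{i-1}..b_i]$. Then the run ends or $e_{j+1}\ge b_i$, and no later round starts in $I_i$. This proves the first claim.

A round ends at $0$ only if the fallback starts at position $1$ and immediately flips the only one-bit. This has conditional probability at most $1/n$. Let $N$ be the expected number of rounds starting at $0$ among the first $M$ rounds. Then $N\le1+(N+mk)/n$. Since $k<n$ and $n\ge8$, we get $N\le\frac87(1+m)\le2m$. Let $M\to\infty$. ∎

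*Proof of Theorem 2, part 1.* By Lemmas 12 and 13, the run ends almost surely. Each turn has at most one blind iteration and at most one stay at a peak. Replace the cost of each stay at a peak $e$ by the *charge* $n/e+n/(n-e)$. By Lemma 12, this does not decrease the expected total.

A round has at most two downward moves. So every position $p$ visited in round $j$ satisfies $q_j-2\le p\le q_{j+1}+2$. For a peak $e\in[2..n-1]$ and a blind iteration at $p\le n-1$ in this round, it follows that
$$\frac ne\le\frac{3n}{q_j+1},\qquad \frac n{n-e}\le\frac{4n}{n-q_{j+1}+1},\qquad \frac p{n-p+1}\le\frac{2n}{n-q_{j+1}+1}.$$
Round $j$ has at most two turns, so it contributes at most $6n/(q_j+1)+12n/(n-q_{j+1}+1)$. Shifting the index in the second term bounds the total by
$$12n+\sum_{\text{rounds }j}\Big(\frac{6n}{q_j+1}+\frac{12n}{n-q_j+1}\Big).$$
The summand is at most $8n$ if $q_j=0$. It is at most $\frac{6n}{i+1}+\frac{12n}{k-i+2}$ if $q_j\in I_i$. By Lemma 13, the expected total is at most
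$$12n+16mn+18mn\mathcal H_k\le40mn\mathcal H_k.$$
Lemma 4 concludes the proof. ∎

*Proof of Theorem 2, part 2.* Let $d_j=n-3j$ for $j\in[0..k]$, so that $d_k\ge2$. Draw $a_1,\dots,a_k$ independently and uniformly from $[1..m]$. Objective $a$ equals $\|x\|_1$, except that it is $0$ at position $d_j+1$ for each $j\ge1$ with $a\ne a_j$. Objective $1$ is the target.

These are bridge functions. Objective $a_k$ covers $[1..d_{k-1}]$, and $a_j$ covers $[d_j..d_{j-1}]$ for $j<k$. So they form an $(m,k)$-landscape. We may assume that the rule has finite average runtime on each of these landscapes.

At position $d_j$, objective $a_j$ is guiding and all others are peaked. Call the objective selected in an upward iteration at $d_j$ a *guess*. Until the search first leaves $d_j$, the only observations that depend on $a_j$ are the outcomes of these guesses.

Fix all randomness except $a_j$. The sequence of guesses that the rule would make if they all failed is then determined. Its first $i$ terms contain $a_j$ with probability at most $i/m$. The expected number of wrong guesses is therefore at least $\sum_{i=1}^{m-1}(1-i/m)=(m-1)/2$.

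Each peaked iteration at $d_j$ is upward with conditional probability $3j/n$. The expected number of peaked iterations at $d_j$ is thus at least $\frac{m-1}2\cdot\frac n{3j}$. Sum over $j$ and apply Lemma 4. The claimed bound holds on average over the landscapes, and hence for one of them. ∎

### 5.7 Why Tuning LRSAO Is Not Enough

We return to the original reward and uniform tie-breaking. We may assume $\mathbb E(T)<\infty$. Formula (A) still holds. The entries of $\mathtt J$ on the slope are still non-negative, and they stay positive once positive, by the argument of Lemma 6.

Let $A$ be the event that:

- iteration $0$ uses $\mathtt R$;
- iteration $1$ uses $\mathtt L$ and is upward;
- the first iteration at $\ell+1$ uses $\mathtt J$ and is upward.

Then $\mathbb P(A)=\frac13\cdot\frac{n-1}{2n}\cdot\frac{\sigma}{3n}\ge\frac1{42}$. On $A$, objective $\mathtt L$ is used from time $1$ until position $\ell+1$ is reached. Only $\mathtt J$ is ever used at $\ell+1$, so the left plateau is not visited again. At the first time $\tau$ at position $n-\ell$, we thus have
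$$\alpha\le Q_\tau[0,\mathtt L]\le B,\qquad Q_\tau[0,\mathtt J]=0,\qquad Q_\tau[0,\mathtt R]=-\alpha r.$$
We call a move from $n-\ell$ to $\sigma$ a *retreat*.

*Proof of Theorem 3, part 1.* A retreat made with $\mathtt J$ earns the reward $\sigma>0$. On $A$, we therefore have $Q_t[0,\mathtt J]\ge0>Q_t[0,\mathtt R]$ from time $\tau$ until the first move to $n-\ell+1$. All iterations at $n-\ell$ up to and including that move are blind. Their expected number is $n/\ell$, and each costs $(n-\ell)/(\ell+1)\ge n/(3\ell)$. Lemma 4 gives the claim. ∎

*Proof of Theorem 3, part 2.* Let $A'$ be the event that $A$ holds and the first iteration at $\sigma$ uses $\mathtt R$ and is upward. Then $\mathbb P(A')\ge1/(42n)$. We work on $A'$ and use two facts.

- As long as $V_t[0]$ has remained non-negative, $[\sigma,\mathtt R]$ is the only nonzero entry of its row, and it is at least $\alpha$ whenever the search is on the right plateau. Indeed, each move onto the plateau earns the reward $1$.
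- Until $\mathtt J$ is used in state $0$, all rewards in states $0$ and $\sigma$ are at most $1$. The entries of these two rows are then at most $B\le2$.

By (A), a blind move inside the plateau applies the increasing map $\psi(z)=\beta z-\alpha r$ to the selected entry. Let $y_0=0$ and $y_{j+1}=\psi^{-1}(y_j)$. For each fixed $j$, we have $j\alpha r\le y_j=O(r)$.

*A trap.* Fix an integer $K\ge1$, and let $n$ be large enough that $K\le\ell$. Suppose that at some stopping time the position is $\sigma$ or $n-\ell$, and that $V_t[0]$ has remained non-negative so far. Suppose also that, for some $a\in\{\mathtt L,\mathtt J\}$ and $\theta>y_K$:

- the entry $[0,a]$ is at least $\theta$, and the other entries of row $0$ are non-positive;
- any retreat made with $a$ while its entry is positive leaves this entry at least $\theta$.

Consider an excursion onto the plateau. As $\theta>y_K$, objective $a$ is selected in its first $K$ iterations, or until the excursion ends. If a retreat occurs within these iterations, the conditions above are restored.

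Otherwise, at least $K/2$ of the first $K$ moves are upward. This includes the case where the optimum is reached, which takes at least $\ell\ge K$ moves. There are at most $2^K$ such patterns, each of probability at most $(\ell/n)^{K/2}$. Counting excursions, the expected remaining time is at least
$$\big(n/(4\ell)\big)^{K/2}\ge(n^\varepsilon/4)^{K/2}.\tag{B}$$

It suffices to show that a trap with $\theta/r\to\infty$ arises with probability at least $n^{-C}$, for a constant $C$ independent of $K$. Then (B) applies for every fixed $K$ and all large $n$, which gives $\mathbb E(T)=n^{\omega(1)}$. By passing to subsequences, we may assume that $r/\gamma\to0$, or that $r\ge\kappa\gamma$ for a constant $\kappa>0$.

*Case 1: $r/\gamma\to0$.* A retreat with $\mathtt L$ from a positive entry leaves at least $\alpha(\alpha\gamma-r)\ge\alpha^2\gamma/2$. So the trap is in place at time $\tau$, with $a=\mathtt L$ and $\theta=\alpha^2\gamma/2$.

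*Case 2: $r\ge\kappa\gamma$.* We show that, with probability $n^{-O(1)}$, the search reaches position $n-\ell$ with $Q_t[0,\mathtt L]\le0$ before $\mathtt J$ has been used in state $0$.

This is enough. From there, $\mathtt J$ is selected and retreats with probability at least $1/4$. That retreat leaves $Q[0,\mathtt J]\ge\alpha\sigma$, as does any later retreat with $\mathtt J$ from a positive entry. This is a trap with $a=\mathtt J$ and $\theta=\alpha\sigma$, and $\theta/r\to\infty$ because $r=o(n)$.

From time $\tau$, suppose that the successive iterations at $n-\ell$ are retreats. Each is a retreat with conditional probability at least $1/2$, and the search then returns to $n-\ell$ almost surely. Let $z_i$ be the entry $[0,\mathtt L]$ after $i$ retreats. Then $z_0\in[\alpha,2]$, and while $z_i>0$,
$$z_{i+1}=(1-\alpha)z_i+\alpha(\gamma w_i-r)\qquad\text{for some }w_i\in[\alpha,2].\tag{C}$$

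If $r\ge4\gamma$, then (C) gives $z_i\le2(1-\alpha)^i-2\alpha\gamma$ for $i\ge1$. The entry is thus non-positive after $O(\log n)$ retreats, which happen with probability $n^{-O(1)}$.

If $\kappa\gamma\le r<4\gamma$, fix an even integer $j$ with $j\alpha\kappa\ge3$, so that $3\gamma\le y_j=O(\gamma)$. By (C), $z_i\le2(1-\alpha)^i+2\gamma$. Hence the first index $i$ with $z_i\le y_j$ is $O(\log n)$, and $i\ge1$ for large $n$. Also by (C),
$$z_{i-1}\le\frac{y_j+\alpha r}{1-\alpha}=O(\gamma),$$
so $z_{i-1}\le\alpha\le w_{i-1}$ for large $n$. It follows that $z_i\ge\psi(z_{i-1})>\psi(y_j)=y_{j-1}$.

Thus $z_i\in(y_{j-1},y_j]$, and exactly $j$ moves inside the plateau are needed to make the entry non-positive. With probability at least $n^{-j}$, the next excursion begins with $j$ moves that alternate up and down. They are all made with $\mathtt L$, and they end at $n-\ell$ because $j$ is even. This is the required situation. Its probability is at least $n^{-C}$, where $C$ depends only on $\alpha$ and $\kappa$. ∎

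## 6 Conclusion and Future Work

Penalizing cliffs removes the term $n^2/\ell^2$ from the runtime of LRSAO, which no tuning of its parameters can do. Remembering one favourite then brings Q-learning within an additive $\Theta(n/\ell)$ of an agent that knows the landscape. With $m$ bridge functions and $k\le(n-2)/3$ regions, the optimal worst-case overhead is $\Theta(mn\log(k+1))$.

Two questions remain open. First, the reward (R′) uses the fact that the objectives rise in unit steps. FSAO needs no such scale, but it is not a Q-learning algorithm, and we do not know whether Q-learning with a memoryless reward can match Theorem 2. Second, bridge functions can be flat and can have cliffs, but they have no long slopes pointing away from the optimum. It would be interesting to determine the cost of selection when such obstructive objectives are present.
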